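\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amssymb,amsmath,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

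\title{Characterizing the Symmetry of Limiting Distributions of M-estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting distribution of an $M$-estimator is typically the law of the minimizer of a deterministic drift plus a random process. Symmetry of this law justifies inference by HulC. \citet{BK} showed that an even drift and an even process give a symmetric law, proved that the even drift is necessary for certain linear processes, and asked what happens for Brownian motion. In this paper, we give a necessary and sufficient condition for every continuous, non-degenerate, even Gaussian process, allowing constraints and non-convex drifts. For Brownian motion and the usual cube-root limits, the condition is that the drift be even. The same holds for even Poisson hyperplane processes with a rich enough supply of jumps. For homogeneous drifts, we show further that an asymmetric limit has, under mild conditions, a median biased linear contrast, for which HulC undercovers.
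\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\theta_0$ minimize an expected loss over a set $\Theta\subseteq\R^p$, and let $\widehat\theta_n$ minimize the corresponding sample average. In regular and irregular problems alike, one usually finds a rate $r_n$ for which
\begin{equation}\label{eq:limit}
r_n(\widehat\theta_n-\theta_0)~\overset{d}{\to}~W=\argmin_{u\in\R^p}\;\D(u)+\X(u)+\Sp(u).
\end{equation}
Here $\D$ is deterministic, $\X$ equals $0$ on the tangent cone $\Theta^\star$ of $\Theta$ at $\theta_0$ and $+\infty$ elsewhere, and $\Sp$ is a random process. The three standard classes, going back to \citet{Pflug}, have $\Sp$ linear (class I), Gaussian (class II), or a centered Poisson hyperplane process (class III).

The law of $W$ can be hard to estimate. The HulC interval of \citet{HulC} avoids this step: for a real parameter, it reports the range of $B_\alpha=\lceil\log_2(2/\alpha)\rceil$ estimates computed on disjoint batches of the data. Its asymptotic coverage is at least $1-\alpha$ when the estimator is asymptotically median unbiased, in particular when its limit is symmetric with no atom at zero.

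This led \citet{BK} to ask when $W\ed-W$. Call $\Sp$ \emph{even} if $u\mapsto\Sp(-u)$ has the same law as $\Sp$. Their Theorem~3.2 shows that, for even $\Sp$, a unique minimizer is symmetric under the following assumption.
\begin{enumerate}[label=\bf(A\arabic*)]
\item The function $\D+\X$ is even.\label{A1}
\end{enumerate}
Their Theorems~4.4 and~4.7 prove the converse for $\Sp(u)=\ip uY$ with a convex drift and a symmetric law of $Y$ that dominates Lebesgue measure. For $p\ge2$ they also need a density and the absence of constraints. They leave necessity open for classes II and III, and single out Brownian motion with drift as a question. For Brownian limits in isotonic regression, sufficiency had been proved by \citet{MSK}. We know of no earlier converse for these non-linear processes.

The goal of this paper is to supply the converse. Our results are as follows.
\begin{enumerate}
\item In classes I and II, the law of $W$ determines, up to a constant, an explicit envelope of $\D+\X$ built from the covariance of $\Sp$ (Theorem~\ref{thm:ident}). For even $\Sp$, the minimizer is symmetric if and only if this envelope is even (Theorem~\ref{thm:main}). For Brownian motion, and for all the non-degenerate Gaussian limits of \citet{Pflug}, the envelope is $\D+\X$ itself. Hence \ref{A1} is necessary and sufficient there, with no convexity or smoothness assumption and with arbitrary closed constraints.
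\item In class III, we determine when the process is even (Proposition~\ref{prop:even}), which was also left open. We then prove that \ref{A1} is necessary, however ties are broken, under either of two conditions on the jumps (Theorem~\ref{thm:poisson}). An example shows that some such condition is needed.
\item Asymmetry alone does not invalidate HulC, which needs only median unbiasedness. For homogeneous drifts we close this gap: under mild conditions, if every linear contrast $\ip aW$ is median unbiased, then $W$ is symmetric (Theorem~\ref{thm:median}).
\end{enumerate}

Several ideas come from other fields. For finitely many alternatives, recovering a drift from the law of an optimizer is the inversion of \citet{HM}, which \citet{CGS} cast as optimal transport. For linear processes, our identification result is a form of the uniqueness of transport maps and potentials; see \citet{McCann}, \citet{SHM} and \citet{Ford}. Conditioning a Gaussian measure on all but finitely many coordinates is used for transport on Wiener space by \citet{FU}. Differentiating the minimum value to locate the minimizer appears in \citet{KP} and \citet{Pimentel}. Further sources are credited where they are used.

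The rest of the article is arranged as follows. Section~\ref{sec:setup} fixes the setting and the three classes. Section~\ref{sec:ident} describes what the law of the minimizer determines. Section~\ref{sec:symmetry} gives the conditions for symmetry, and Section~\ref{sec:median} treats median unbiasedness. Section~\ref{sec:conclusions} has closing remarks. The longer proofs are in the supplement.

\section{Limiting Distributions of $M$-estimators}\label{sec:setup}

\subsection{The Limiting Optimization Problem}

We take \eqref{eq:limit} as given and study $W$. Write $F=\D+\X$ for the drift, including the constraint, and $\dom F=\{F<\infty\}$. For any function $f$, set $\check f(u)=f(-u)$, so that \ref{A1} reads $F=\check F$. For a path $\zeta:\R^p\to\R$, put
\[
m(F;\zeta)=\inf_{u\in\R^p}\{F(u)+\zeta(u)\},\qquad M_F=m(F;\Sp).
\]

\begin{definition}\label{def:admissible}
A function $F:\R^p\to(-\infty,\infty]$ is an \emph{admissible drift} if it is lower semi-continuous, $F(0)=0$, and almost surely $F(u)+\Sp(u)\to\infty$ as $\|u\|\to\infty$. In class I, we also require that $F+\Sp$ have an almost surely unique minimizer.
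\end{definition}

All drifts below are admissible, so minimizers exist. Uniqueness is automatic in class II, and in class I when $Y$ has a density; see Section~\ref{app:aux}. In class III ties are common. There $W_F$ denotes any measurable choice of minimizer, possibly using extra randomness. We write $W=W_F$ when only one drift is in play. All probability spaces are taken to be complete.

\subsection{The Three Classes}

\subsubsection{Class I: Linear Stochastic Processes}
Here $\Sp(u)=\ip uY$, where the law of $Y$ has support $\R^p$. We assume neither a density nor any moments. The process is even exactly when $Y\ed-Y$. For this class we set $\Sigma(u,v)=\ip uv$ by convention.

\subsubsection{Class II: Gaussian Processes}
Here $\Sp$ is a centered Gaussian process with continuous paths, $\Sp(0)=0$, and covariance $\Sigma$. We assume that it is non-degenerate, meaning that $\mathrm{Var}(\Sp(u)-\Sp(v))>0$ for $u\ne v$. It is even exactly when $\Sigma(-u,-v)=\Sigma(u,v)$. The covariances of \citet{Pflug} can be written as
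\begin{equation}\label{eq:pflug}
\Sigma(u,v)=\frac12\int\big(|\ip su|+|\ip sv|-|\ip s{u-v}|\big)\,\pi(ds),
\end{equation}
for a finite measure $\pi$ on the unit sphere $S^{p-1}$. Non-degeneracy then says that the support of $\pi$ spans $\R^p$. For $p=1$, this is a multiple of two-sided Brownian motion. The form \eqref{eq:pflug} covers the shorth and least median of squares estimators \citep{KP}, as well as maximum score and threshold regression \citep{CCJN}.

\subsubsection{Class III: Generalized Poisson Hyperplane Processes}
Let $(\tau_i)$ be the points of a Poisson process of rate $\gamma$ on $(0,\infty)$. Independently, let $(V_i,U_i)$ be IID with law $\nu$ on $\R\times\R^p$, where $\int(1+|v|)\|x\|\,\nu(dv,dx)<\infty$. The process is
\[
\Sp=N-\kappa,\qquad N(u)=\sum_iV_i\mathbf 1\{\tau_i\le\ip u{U_i}\},\qquad\kappa(u)=\E N(u).
\]
We use the lower semi-continuous version, in which the inequality is strict when $V_i>0$. After discarding terms with $V_i=0$ or $U_i=0$, the points $(\tau_i/\|U_i\|,V_i,U_i/\|U_i\|)$ form a Poisson process $\eta$ with intensity $dt\otimes\Lambda$. Here $\Lambda$ is the finite measure on $(\R\setminus\{0\})\times S^{p-1}$ given by
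\[
\Lambda(A)=\gamma\int_{x\neq0}\|x\|\,\mathbf 1\{(v,x/\|x\|)\in A\}\,\nu(dv,dx).
\]
A point $(t,v,s)$ of $\eta$ makes $N$ jump by $v$ across the hyperplane $\{u:\ip su=t\}$.

\begin{proposition}\label{prop:even}
A class III process has the same finite-dimensional distributions as its reflection if and only if $\Lambda$ is invariant under $(v,s)\mapsto(v,-s)$.
\end{proposition}

See Section~\ref{app:even} for a proof. It follows that, in all three classes, evenness of the finite-dimensional distributions gives evenness of the law of the whole path.

\begin{example}[Regression with Discontinuous Densities]
In Example~2.7 of \citet{BK}, the positive jumps have direction $X/\|X\|$, where $X$ is the covariate vector. If the model has an intercept, these directions lie in an open hemisphere. By Proposition~\ref{prop:even}, the process is then not even.
\end{example}

\section{Identification of the Drift}\label{sec:ident}

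We start with a comparison that holds in every class. A difference of two drifts is defined to be $0$ wherever both are infinite.

\begin{lemma}\label{lem:compare}
For admissible $F,G$ and $h=F-G$,
\begin{equation}\label{eq:compare}
h(W_F)\le M_F-M_G\le h(W_G).
\end{equation}
If $W_F\ed W_G$, then $W_F$ almost surely minimizes $G+\Sp$. If $\Sp$ is even and $W_F\ed-W_F$, then $W_F$ almost surely minimizes $\check F+\Sp$.
\end{lemma}

\begin{proof}
We have $M_G\le G(W_F)+\Sp(W_F)=M_F-h(W_F)$, with equality exactly when $W_F$ minimizes $G+\Sp$. Exchanging $F$ and $G$ gives \eqref{eq:compare}. Two ordered random variables in $[-\infty,\infty]$ whose arctangents have the same mean are almost surely equal. If $W_F\ed W_G$, apply this to the outer terms of \eqref{eq:compare}. In the last case take $G=\check F$. Then $h$ is odd, so $h(W_F)$ is symmetric. So is $M_F-M_{\check F}$, since reflecting $\Sp$ changes its sign. Both arctangents therefore have mean zero.
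\end{proof}

The remaining task is to pass from a shared random minimizer to a statement about the drifts. Some values of $F$ may be invisible. For example, a linear process sees only the greatest convex minorant. The following envelope, modeled on those of Choquet theory, records what is visible in general.

In classes I and II, put $\sigma(u)=\Sigma(u,u)^{1/2}$. Say that a probability measure $\mu$ on $\R^p$ \emph{represents} $u$ if
\[
\int\sigma\,d\mu<\infty\qquad\text{and}\qquad\int\Sigma(v,w)\,\mu(dv)=\Sigma(u,w)\quad\text{for all }w\in\R^p.
\]
Define
\begin{equation}\label{eq:envelope}
F^\Sigma(u)=\inf\Big\{\int F\,d\mu:\ \mu\text{ represents }u\Big\}.
\end{equation}
The point mass $\delta_u$ represents $u$, so $F^\Sigma\le F$. In class I, the representing measures are those with mean $u$, and $F^\Sigma$ is the greatest convex minorant of $F$.

\begin{theorem}\label{thm:ident}
Let $\Sp$ be of class I or II, not necessarily even, and let $F,G$ be admissible. The following are equivalent.
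\begin{enumerate}[label=(\roman*)]
\item $W_F\ed W_G$.
\item $W_F=W_G$ almost surely.
\item $M_F-M_G$ is almost surely constant.
\item $F^\Sigma=G^\Sigma+c$ for some $c\in\R$.
\end{enumerate}
\end{theorem}

For the Gaussian processes met in applications, no value of the drift is invisible.

\begin{proposition}\label{prop:visible}
Let $\Sp$ be of class II with stationary increments, that is, $\mathrm{Var}(\Sp(u)-\Sp(v))=\sigma^2(u-v)$. Suppose that $\sigma(u)=o(\|u\|)$ as $\|u\|\to\infty$. Then $\delta_u$ is the only measure representing $u$. Consequently $F^\Sigma=F$, and the law of $W_F$ determines $F$.
\end{proposition}

The proofs are in Sections~\ref{app:ident} and~\ref{app:visible}.

\section{Necessary and Sufficient Conditions for Symmetry}\label{sec:symmetry}

\subsection{Linear and Gaussian Processes}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\Sp$ be an even process of class I or II, and let $F$ be admissible. Then
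\[
W\ed-W\qquad\text{if and only if}\qquad F^\Sigma\text{ is even}.
\]
More generally, for any $\Sp$ of class I or II and any orthogonal map $O$ with $\Sp\circ O\ed\Sp$, we have $OW\ed W$ if and only if $F^\Sigma\circ O=F^\Sigma$.
\end{theorem}

\begin{proof}
The drift $G=F\circ O$ is admissible. The vector $OW_G$ minimizes $F+\Sp\circ O^{-1}$, so $OW_G\ed W_F$. Hence $OW_F\ed W_F$ if and only if $W_F\ed W_G$. Since $\Sigma(Ou,Ov)=\Sigma(u,v)$, we have $G^\Sigma=F^\Sigma\circ O$. Now apply Theorem~\ref{thm:ident}. The constant in (iv) must vanish, because $F^\Sigma(0)=G^\Sigma(0)$ is finite by Lemma~\ref{lem:growth}.
\end{proof}

\begin{corollary}[Class I: Linear Stochastic Process]\label{cor:I}
If $Y\ed-Y$, then $W$ is symmetric if and only if the greatest convex minorant of $\D+\X$ is even. For convex $\D+\X$, this is~\ref{A1}.
\end{corollary}

This removes from Theorem~4.7 of \citet{BK} the assumptions that there are no constraints and that the law of $Y$ is equivalent to Lebesgue measure. Spherical and sign symmetry follow by varying $O$ in Theorem~\ref{thm:main}.

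\begin{corollary}[Class II: Gaussian Process]\label{cor:II}
Under the assumptions of Proposition~\ref{prop:visible}, $W$ is symmetric if and only if~\ref{A1} holds. This applies to two-sided Brownian motion, to every non-degenerate covariance \eqref{eq:pflug}, and to fractional Brownian fields of any index in $(0,1)$.
\end{corollary}

Evenness of $\Sp$ is automatic here, because $2\Sigma(u,v)=\sigma^2(u)+\sigma^2(v)-\sigma^2(u-v)$ and $\sigma$ is even. Corollary~\ref{cor:II} answers the question on Brownian motion in Section~5 of \citet{BK}.

\begin{example}[Constrained Mean Estimation]\label{ex:mean}
Let $F(u)=\|u\|^2+\X(u)$, where $\Theta^\star$ is any closed cone, and let $Y$ be a centered Gaussian vector with non-singular covariance. A measure $\mu$ on $\Theta^\star$ with mean $u$ has $\int\|v\|^2\mu(dv)\ge\|u\|^2+\mathrm{dist}(u,\Theta^\star)^2$. Hence $\Theta^\star=\{u:F^\Sigma(u)=\|u\|^2\}$. So $W$ is symmetric if and only if $\Theta^\star=-\Theta^\star$, whether or not the cone is convex.
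\end{example}

\begin{example}[A Non-linear Process that Needs the Envelope]
Let $\Sp(u)=Y_1u+Y_2|u|$ on $\R$, with $Y_1,Y_2$ independent standard normal. A measure represents $u$ when it has mean $u$ and absolute mean $|u|$. Thus $F^\Sigma$ is obtained by convexifying $F$ on each closed half-line separately, and it can be even when $F$ is not.
\end{example}

The converse is also stable, with constants that do not depend on the dimension, the covariance or the drift. Let $d_{\mathrm{TV}}=\sup_A|\P(W\in A)-\P(-W\in A)|$.

\begin{theorem}\label{thm:stable}
Let $\Sp$ be an even process of class II. For all $\lambda,x,\varepsilon>0$,
\begin{gather}
\E\big[(e^{\lambda M_F}-e^{\lambda M_{\check F}})^2\big]\le4\,d_{\mathrm{TV}},\label{eq:stable1}\\
\P\big(|F(W)-F(-W)|>\varepsilon\big)\le2\,\P(M_F<-x)+31\,(1+x/\varepsilon)^2\,d_{\mathrm{TV}}.\label{eq:stable2}
\end{gather}
\end{theorem}

See Section~\ref{app:stable} for a proof. It uses log-concavity in the spirit of the stability estimates for transport potentials of \citet{DM}. Sharp estimates of that kind in the Wasserstein distance are given by \citet{Ruan}. Theorem~\ref{thm:stable} uses total variation instead, and needs no moments of $W$.

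\subsection{Generalized Poisson Hyperplane Processes}

For a direction $s\in S^{p-1}$, let $\mathcal V(s)=\{v\neq0:(v,s)\in\supp\Lambda\}$ be the set of available jump sizes. Call $s$ \emph{two-signed} if $\mathcal V(s)$ contains a positive and a negative number. Consider the following conditions.
\begin{enumerate}[label=\bf(P\arabic*)]
\item The matrices $ss^\top$, with $s$ two-signed, span the symmetric $p\times p$ matrices.\label{P1}
\item The directions $s$ for which finite sums of elements of $\mathcal V(s)$ are dense in $\R$ span $\R^p$.\label{P2}
\end{enumerate}
Condition~\ref{P1} holds when the two-signed directions have positive surface measure, and $p(p+1)/2$ generic ones are enough. For an even process on $\R$, it says only that jumps of both signs occur. Condition~\ref{P2} needs just $p$ directions, but excludes lattice-valued jumps.

\begin{theorem}[Class III: Generalized Poisson Hyperplane Process]\label{thm:poisson}
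Let $\Sp$ be an even process of class III satisfying \ref{P1} or \ref{P2}, and let $F$ be admissible. Then some choice of minimizer $W$ is symmetric if and only if~\ref{A1} holds. If \ref{P1} holds and \ref{A1} fails, then every choice of minimizer satisfies
\begin{equation}\label{eq:strict}
\P\big(F(W)<F(-W)\big)>\P\big(F(W)>F(-W)\big).
\end{equation}
\end{theorem}

The proof is in Section~\ref{app:poisson}. Some assumption on signs is needed: if all jumps are positive and $F>\kappa$ away from the origin, then $W=0$. The next example shows that a spanning set of two-signed directions is not enough either, even with a continuous drift and a unique minimizer.

\begin{example}[Lattice Jumps along the Axes]\label{ex:lattice}
Let $p=2$. In each of the four axis directions, let jumps $+1$ occur at rate $2$ and jumps $-1$ at rate $1$. Then $N(u)=N_1(u_1)+N_2(u_2)$ tends to infinity, and $\kappa(u)=|u_1|+|u_2|$. Put $f_0(u)=\frac14\tanh(u_1u_2)$. Let $f=2f_0$ on the positive quadrant and $f=f_0$ elsewhere. The drift $F=\kappa+f$ is continuous and non-negative, and it is not even.

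The process $N$ is integer-valued, while $f$ and $f_0$ oscillate by less than $1$. So minimizing $f+N$ or $f_0+N$ amounts to minimizing $f$ or $f_0$ over the product set $A_1\times A_2$, where $A_j=\argmin N_j$. This set either contains a point with $u_1u_2\le0$ or lies in a single open quadrant. In both cases $f$ and $f_0$ have the same minimizers on it, namely those of $u_1u_2$. The two extreme points of each $A_j$ are distinct jump locations. Hence $u_1u_2$ almost surely takes distinct values at the four corners of $A_1\times A_2$, and by bilinearity its minimizer is unique. Since $f_0$ is even, $W$ is symmetric.
\end{example}

\section{Necessary Conditions for Median Unbiasedness}\label{sec:median}

A real random variable $V$ is \emph{median unbiased} if $\P(V>0)\le1/2$ and $\P(V<0)\le1/2$. Requiring this of every contrast $\ip aW$ constrains only the direction of $W$, so it looks much weaker than symmetry. However, when the data distribution does not vary with $n$, the drift is a scaling limit and is typically homogeneous:
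\begin{equation}\label{eq:homog}
F(ru)=r^\rho F(u)\qquad\text{for all }r>0,\ u\in\R^p,
\end{equation}
for some $\rho>0$. This allows any closed cone $\Theta^\star$. For such drifts the two requirements coincide.

\begin{theorem}\label{thm:median}
Let $\Sp$ be even, and let $F$ be admissible and satisfy \eqref{eq:homog}. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $\Sp$ is of class I, the law of $Y$ charges no hyperplane through the origin, and $\dom F$ is not contained in a line.
\item $\Sp$ is of class II with covariance \eqref{eq:pflug}.
\item $\Sp$ is of class II and $\Sp(r\,\cdot)\ed r^\beta\Sp$ for all $r>0$, where $0<\beta<\rho$. Moreover $\P(W=0)=0$, and the functions $\Sigma(u,\cdot)$, $u\in\dom F$, span a space of dimension at least two.
\item $\Sp$ is of class III, \ref{P1} holds, and $\P(W=0)=0$.
\end{enumerate}
Suppose that $\ip aW$ is median unbiased for every $a\in\R^p$. Then $W$ is symmetric in cases (a)--(c), and \ref{A1} holds in cases (b) and (d).
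\end{theorem}

See Section~\ref{app:median} for a proof. Its first step is the known passage from halfspace symmetry to angular symmetry \citep{ZS,RS}. In case (a), the second step is closely related to uniqueness up to dilation in Aleksandrov's problem and the Gauss image problem \citep{BLYZZ,Semenov}. Cases (b) and (c) need a version of that uniqueness on path space.

\begin{corollary}\label{cor:hulc}
Suppose that \eqref{eq:limit} and one of the settings (a)--(d) of Theorem~\ref{thm:median} hold. Suppose that $F^\Sigma$ is not even in cases (a)--(c), or that $F$ is not even in case (d). Then there are $a\in\R^p$ and $\vartheta\in[0,1)$ such that, for every $\alpha\in(0,1)$, the HulC interval for $\ip a{\theta_0}$ satisfies
\[
\liminf_{n\to\infty}\ \P\big(\ip a{\theta_0}\notin\widehat{\mathrm{CI}}{}^{\mathrm{HulC}}_{n,\alpha}\big)\ge(\alpha/4)^{\vartheta}.
\]
In particular, the ratio of actual to nominal miscoverage tends to infinity as $\alpha\to0$.
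\end{corollary}

\begin{proof}
By Theorems~\ref{thm:main} and~\ref{thm:median}, some $a$ has $q=\P(\ip aW>0)>1/2$. The interval misses its target when all $B_\alpha$ independent batches overestimate. By the Portmanteau theorem, the limit inferior of this probability is at least $q^{B_\alpha}$. Since $B_\alpha\le\log_2(4/\alpha)$, we can take $\vartheta=\log_2(1/q)$.
\end{proof}

\begin{example}[Constrained Mean Estimation (Revisited)]
In Example~\ref{ex:mean}, suppose that $\Theta^\star$ is not contained in a line and that $\Theta^\star\ne-\Theta^\star$. Then HulC undercovers for some contrast at all small levels $\alpha$. The restriction on $\Theta^\star$ cannot be dropped. If $\Theta^\star$ is a ray, then $\P(W=0)=1/2$ and every contrast is median unbiased.
\end{example}

\begin{example}[Brownian Motion with Unequal Sides]
Let $\Sp$ be two-sided Brownian motion and $F(u)=c_1u_+^\rho+c_2u_-^\rho$, with $c_1,c_2>0$ and $\rho>1/2$. Such drifts arise for locally asymmetric regression functions in \citet{MSK}. By case (b), $W$ is median unbiased only if $c_1=c_2$. This differs from the one-dimensional linear case, where non-negative convex drifts preserve median unbiasedness \citep[Theorem~4.5]{BK}.

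Homogeneity matters. For $F(u)=cu_+^2+u_-^4$, Brownian scaling gives $\P(W>0)=\P(c^{-1/3}M_+<M_-)$, where $M_\pm<0$ are the two one-sided minima for $c=1$. Ties have probability zero, because the minimizer is unique. This probability therefore moves continuously from $1$ to $0$ as $c$ increases, and equals $1/2$ for some $c$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We have characterized the symmetry of the minimizer for all even processes of classes I and II, and for even processes of class III under \ref{P1} or \ref{P2}. For the standard Gaussian limits, the sufficient condition \ref{A1} of \citet{BK} is exactly right. When the drift is homogeneous, it is also necessary for HulC to be valid for all linear contrasts at all levels.

Two questions remain. Example~\ref{ex:lattice} shows that the criterion for general class III processes must depend on the arithmetic of the jumps, and we do not have one. Also, when $\Sp$ is not even, an asymmetric drift may offset the asymmetry of the process. Theorem~\ref{thm:ident} still applies to such processes in classes I and II, but it does not say which drifts achieve this.

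\begin{thebibliography}{99}

\bibitem[Berg and Forst(1975)]{BF}
Berg, C. and Forst, G. (1975). \emph{Potential Theory on Locally Compact Abelian Groups}. Springer.

\bibitem[Bhowmick and Kuchibhotla(2024)]{BK}
Bhowmick, A. and Kuchibhotla, A.~K. (2024). On the symmetry of limiting distribution of M-estimators. arXiv preprint, November 2024.

\bibitem[Bogachev(1998)]{Bogachev}
Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem[Borell(1974)]{Borell}
Borell, C. (1974). Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12:239--252.

\bibitem[B\"or\"oczky et~al.(2020)]{BLYZZ}
B\"or\"oczky, K.~J., Lutwak, E., Yang, D., Zhang, G., and Zhao, Y. (2020). The Gauss image problem. \emph{Communications on Pure and Applied Mathematics}, 73:1406--1452.

\bibitem[Cattaneo et~al.(2025)]{CCJN}
Cattaneo, M.~D., Cox, G.~F., Jansson, M., and Nagasawa, K. (2025). Continuity of the distribution function of the argmax of a Gaussian process. arXiv:2501.13265.

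\bibitem[Chiong et~al.(2016)]{CGS}
Chiong, K.~X., Galichon, A., and Shum, M. (2016). Duality in dynamic discrete-choice models. \emph{Quantitative Economics}, 7:83--115.

\bibitem[Delalande and M\'erigot(2023)]{DM}
Delalande, A. and M\'erigot, Q. (2023). Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Mathematical Journal}, 172:3321--3357.

\bibitem[Feyel and \"Ust\"unel(2004)]{FU}
Feyel, D. and \"Ust\"unel, A.~S. (2004). Monge--Kantorovitch measure transportation and Monge--Amp\`ere equation on Wiener space. \emph{Probability Theory and Related Fields}, 128:347--385.

\bibitem[Ford(2026)]{Ford}
Ford, W. (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.

\bibitem[Hotz and Miller(1993)]{HM}
Hotz, V.~J. and Miller, R.~A. (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60:497--529.

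\bibitem[Kim and Pollard(1990)]{KP}
Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Annals of Statistics}, 18:191--219.

\bibitem[Kuchibhotla et~al.(2024)]{HulC}
Kuchibhotla, A.~K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society, Series B}, 86:586--622.

\bibitem[Last and Penrose(2018)]{LP}
Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Mallick et~al.(2023)]{MSK}
Mallick, S., Sarkar, S., and Kuchibhotla, A.~K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

\bibitem[McCann(1995)]{McCann}
McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80:309--323.

\bibitem[Pflug(1995)]{Pflug}
Pflug, G.~C. (1995). Asymptotic stochastic programs. \emph{Mathematics of Operations Research}, 20:769--789.

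\bibitem[Pimentel(2014)]{Pimentel}
Pimentel, L.~P.~R. (2014). On the location of the maximum of a continuous stochastic process. \emph{Journal of Applied Probability}, 51:152--161.

\bibitem[Rousseeuw and Struyf(2004)]{RS}
Rousseeuw, P.~J. and Struyf, A. (2004). Characterizing angular symmetry and regression symmetry. \emph{Journal of Statistical Planning and Inference}, 122:161--173.

\bibitem[Ruan(2026)]{Ruan}
Ruan, Y. (2026). Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272.

\bibitem[Semenov(2023)]{Semenov}
Semenov, V. (2023). The uniqueness of the Gauss image measure. Preprint.

\bibitem[Staudt et~al.(2022)]{SHM}
Staudt, T., Hundrieser, S., and Munk, A. (2022). On the uniqueness of Kantorovich potentials. arXiv:2201.08316.

\bibitem[Zuo and Serfling(2000)]{ZS}
Zuo, Y. and Serfling, R. (2000). On the performance of some robust nonparametric location measures relative to a general notion of multivariate symmetry. \emph{Journal of Statistical Planning and Inference}, 84:55--79.

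\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Supplement to ``Characterizing the Symmetry of Limiting Distributions of M-estimators''
\end{center}

\begin{abstract}
We first collect the supporting lemmas, and then prove the remaining results in the order in which they were stated.
\end{abstract}

\section{Auxiliary Results}\label{app:aux}

In this section, $\Sp$ is of class I or II, and $B_L$ is the closed ball of radius $L$ about the origin. Let $\Hs$ be the reproducing kernel Hilbert space of $\Sigma$, and put $\phi(u)=\Sigma(u,\cdot)\in\Hs$. Then $g(u)=\ip g{\phi(u)}_{\Hs}$ for $g\in\Hs$, and $\|\phi(u)\|_{\Hs}=\sigma(u)$. The map $\phi$ is continuous and injective. A measure $\mu$ with $\int\sigma\,d\mu<\infty$ represents $u$ exactly when $\int\phi\,d\mu=\phi(u)$.

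\paragraph{Slices.}
In class II, fix an orthonormal basis $(e_k)$ of $\Hs$. There are IID standard normal variables $\xi_k$ with $\Sp=\sum_k\xi_ke_k$, the series converging almost surely uniformly on compact sets \citep[Theorem~3.5.1]{Bogachev}. In class I, take $e_k(u)=u_k$ and $\xi=Y$. Write
\[
S_n=\sum_{k\le n}\xi_ke_k,\qquad T_n=\Sp-S_n,\qquad\mathbf e(u)=(e_1(u),\dots,e_n(u)).
\]
If $\Hs$ is finite-dimensional, we always take $n=\dim\Hs$, so that $T_n=0$. For a path $\zeta$ and $y\in\R^n$, put $\zeta_y=\zeta+\ip y{\mathbf e(\cdot)}$. We use the following three facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $\Sp$ has a property almost surely, then for almost every value $\zeta$ of $T_n$, the path $\zeta_y$ has it for a dense set of $y$. Indeed, $(\xi_1,\dots,\xi_n)$ is independent of $T_n$ and has full support.\label{F1}
\item For almost every such $\zeta$, the function $y\mapsto m(F;\zeta_y)$ is finite on $\R^n$, and hence locally Lipschitz. Indeed, it is concave, non-positive, and finite on a dense set. If $w$ minimizes $F+\zeta_y$, then $\mathbf e(w)$ is a supergradient at $y$.\label{F2}
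\item A function of $\Sp$ that is almost surely a function of $T_n$ for every large $n$ is almost surely constant. This is Kolmogorov's zero-one law.\label{F3}
\end{enumerate}
If $(\xi_1,\dots,\xi_n)$ has a density, the concave function in \ref{F2} is almost surely differentiable at that point. All minimizers of $F+\Sp$ then share the same value of $\mathbf e$. As this holds for every $n$ and $\phi$ is injective, the minimizer is unique, as claimed after Definition~\ref{def:admissible}.

\begin{lemma}\label{lem:growth}
An admissible $F$ is bounded below and tends to $\infty$ as $\|u\|\to\infty$. For each $\varepsilon>0$ there is $C_\varepsilon>0$ with $\sigma\le\varepsilon F+C_\varepsilon$.
\end{lemma}

\begin{proof}
In class I, \ref{F2} shows that $F+\ip y\cdot$ is bounded below for every $y$. Taking for $y$ large multiples of the signed coordinate vectors gives all the claims.

In class II, suppose $F(u_j)\le c$ with $\|u_j\|\to\infty$. Then $\P(F(u_j)+\Sp(u_j)\le c)\ge1/2$ for all $j$, contrary to admissibility. So $F\to\infty$, and $F$ is bounded below by lower semi-continuity. Let $\Phi$ be the standard normal distribution function, and choose $x>0$ with $\P(M_F<-x)\le\Phi(-1/\varepsilon)$. For $u\in\dom F\setminus\{0\}$,
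\[
\Phi\big(-(F(u)+x)/\sigma(u)\big)=\P(F(u)+\Sp(u)<-x)\le\Phi(-1/\varepsilon).
\]
Hence $\sigma(u)\le\varepsilon(F(u)+x)$. For other $u$ this inequality is trivial.
\end{proof}

\begin{lemma}\label{lem:dual}
For admissible $F$, the function $g\mapsto m(F;g)$ is finite and continuous on $\Hs$, and
\[
F^\Sigma(u)=\sup_{g\in\Hs}\{m(F;g)-g(u)\}.
\]
\end{lemma}

\begin{proof}
We have $|g|\le\|g\|_{\Hs}\,\sigma$. By Lemma~\ref{lem:growth}, the concave function $m(F;\cdot)$ is bounded on bounded subsets of $\Hs$, so it is continuous.

For $x\in\Hs$, let $J(x)$ be the infimum of $\int F\,d\mu$ over probability measures with $\int\sigma\,d\mu<\infty$ and $\int\phi\,d\mu=x$. The function $J$ is convex, bounded below, and finite at $0$. To see that it is lower semi-continuous, suppose that $\int\phi\,d\mu_j\to x$ and $\int F\,d\mu_j\le c+1/j$. Since $F\to\infty$, the measures $\mu_j$ are tight. A weak subsequential limit $\mu$ satisfies $\int F\,d\mu\le c$. On $\{\sigma>2C_\varepsilon\}$ we have $\sigma\le2\varepsilon F$, so $\sigma$ is uniformly integrable with respect to $(\mu_j)$. Thus $\int g\,d\mu_j\to\int g\,d\mu$ along the subsequence, for every $g\in\Hs$. This gives $\int\phi\,d\mu=x$, and so $J(x)\le c$.

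Finally, $\inf_x\{J(x)+\ip gx_{\Hs}\}=\inf_\mu\int(F+g)\,d\mu=m(F;g)$. The Fenchel--Moreau theorem gives $J(x)=\sup_g\{m(F;g)-\ip gx_{\Hs}\}$. Take $x=\phi(u)$.
\end{proof}

The minimum value is not continuous under uniform convergence on compact sets. The next lemma provides the substitute that we need.

\begin{lemma}\label{lem:approx}
Let $F$ be admissible and let $g$ be a finite linear combination of the $e_k$. Then $m(F;g+T_n)\to m(F;g)$ and $m(F;S_n)\to M_F$ in probability.
\end{lemma}

\begin{proof}
Only infinite-dimensional $\Hs$ needs an argument. The laws of $g+\Sp$ and $\Sp$ are equivalent, so $F+g+\Sp\to\infty$ almost surely. Let $\mathcal C_L$ be the convex set of continuous paths $\zeta$ with $\zeta(0)=0$ and $F+g+\zeta\ge0$ outside $B_L$. Then $\delta_L=\P(\Sp\notin\mathcal C_L)\to0$ as $L\to\infty$.

Put $\Sp'=T_n-S_n$. The four processes $\pm\Sp,\pm\Sp'$ have the same law, so all lie in $\mathcal C_L$ with probability at least $1-4\delta_L$. On that event, convexity places $T_n=(\Sp+\Sp')/2$, $S_n=(\Sp-\Sp')/2$ and $0$ in $\mathcal C_L$ too. For $\zeta\in\mathcal C_L$, the infimum $m(F;g+\zeta)$ can be taken over $B_L$, because the objective vanishes at the origin. It is therefore $1$-Lipschitz on $\mathcal C_L$ for the supremum norm on $B_L$. Since $T_n\to0$ uniformly on $B_L$, the first claim follows by letting $n\to\infty$ and then $L\to\infty$. The second follows in the same way with $g=0$.
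\end{proof}

\begin{lemma}\label{lem:const}
Let $m_1:\R^n\to\R$ be concave, let $U\subseteq\R^n$ be open and connected, and let $R:U\to\R$ be locally Lipschitz. Suppose that for each $y$ in a dense subset of $U$ there are a supergradient $\ell_y$ of $m_1$ at $y$ and a number $C_y\ge0$ such that
\begin{equation}\label{eq:const}
R(y')-R(y)\ge C_y\{m_1(y')-m_1(y)-\ip{\ell_y}{y'-y}\}\qquad\text{for all }y'\in U.
\end{equation}
If $C_y$ is bounded on compact subsets of $U$, then $R$ is constant. In particular, two finite concave functions on $\R^n$ that share a supergradient at a dense set of points differ by a constant.
\end{lemma}

\begin{proof}
Supergradients of $m_1$ are locally bounded and have a closed graph. Passing to subsequential limits therefore gives \eqref{eq:const} at every $y\in U$, for some $\ell_y$ and $C_y$. By Rademacher's theorem, $m_1$ and $R$ are both differentiable at almost every $y$. At such a point the right side of \eqref{eq:const} is $o(\|y'-y\|)$, which forces $\nabla R(y)=0$. A locally Lipschitz function with almost everywhere zero gradient on a connected open set is constant. For the last claim, call the functions $m_1,m_2$, and take $R=m_1-m_2$ and $C_y=1$.
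\end{proof}

The last lemma is known \citep{ZS,RS}. We include a short proof.

\begin{lemma}\label{lem:angular}
Let $W$ be any random vector with $\P(W=0)=0$. If every $\ip aW$ is median unbiased, then $\Omega=W/\|W\|$ satisfies $\Omega\ed-\Omega$.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\P(\ip aW=0)=0$ for Lebesgue-almost every $a$. For such $a$, we have $\E\sgn\ip a\Omega=0$. Square this identity and integrate over a standard Gaussian $a$. With $\Omega'$ an independent copy of $\Omega$, the arcsine formula for the signs of correlated Gaussians gives
\[
0=\E\arcsin\ip\Omega{\Omega'}=\sum_{k\ge0}c_k\big\|\E\,\Omega^{\otimes(2k+1)}\big\|^2.
\]
Here the $c_k$ are the Taylor coefficients of $\arcsin$, which are positive and summable. So all odd moments of the bounded vector $\Omega$ vanish, and $\Omega\ed-\Omega$.
\end{proof}

\section{Proofs of results in Sections~\ref{sec:setup} and~\ref{sec:ident}}

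\subsection{Proof of Proposition~\ref{prop:even}}\label{app:even}

Reflecting the process replaces $\Lambda$ by its image under $(v,s)\mapsto(v,-s)$. It is therefore enough to show that the finite-dimensional distributions determine $\Lambda$.

The vector $(\Sp(u_0),\dots,\Sp(u_k))$ is a shifted compound Poisson vector, and its law determines its L\'evy measure. For a Borel set $A\subseteq\R\setminus\{0\}$, the L\'evy measure of $\{(v,\dots,v):v\in A\}$ equals
\[
\int\min_{0\le j\le k}\ip s{u_j}_+\,\Lambda(A\times ds).
\]
Take $u_j=Kw_j$ for $j\ge1$ and let $K\to\infty$. By monotone convergence, we recover the mass that the finite measure $\ip s{u_0}_+\Lambda(A\times ds)$ gives to $\{s:\ip s{w_j}>0,\ 1\le j\le k\}$. These sets form a $\pi$-system that contains the whole sphere (for $k=0$) and generates its Borel sets. Thus $\ip s{u_0}_+\Lambda(A\times ds)$ is determined for every $u_0$ and $A$, and so is $\Lambda$.\qed

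\subsection{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

Statements (i) and (ii) are equivalent by Lemma~\ref{lem:compare} and uniqueness of the minimizers. For a value $\zeta$ of $T_n$, write $m_1(y)=m(F;\zeta_y)$ and $m_2(y)=m(G;\zeta_y)$.

\paragraph{(ii) implies (iii).}
By \ref{F1} and \ref{F2}, for almost every $\zeta$ the functions $m_1,m_2$ are finite and share a supergradient at a dense set of points. By Lemma~\ref{lem:const}, their difference is constant in $y$. Hence $M_F-M_G$ is almost surely a function of $T_n$. Now apply \ref{F3}.

\paragraph{(iii) implies (ii).}
Let $M_F-M_G=c$ almost surely. By \ref{F1} and continuity, for almost every $\zeta$,
\begin{equation}\label{eq:slice}
m(F;\zeta_y)=m(G;\zeta_y)+c\in\R\qquad\text{for all }y\in\R^n.
\end{equation}
Fix $k$. Almost surely, then, $\psi(t)=m(F;\Sp+te_k)$ is finite and equals $m(G;\Sp+te_k)+c$ for all real $t$. We claim that $\psi'(0)=e_k(W_F)$. For $|t|\le1/2$,
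\[
F+\Sp+te_k\ge(1-|t|)(F+\Sp)+|t|\min\{\psi(1),\psi(-1)\}.
\]
So $F+\Sp+te_k$ has a minimizer $w_t$, and $w_t$ stays bounded for these $t$. By lower semi-continuity, every limit point of $w_t$ as $t\to0$ minimizes $F+\Sp$. Hence $w_t\to W_F$. The claim follows from
\[
te_k(w_t)\le\psi(t)-\psi(0)\le te_k(W_F).
\]
The same argument gives $\psi'(0)=e_k(W_G)$. As $k$ is arbitrary, $\phi(W_F)=\phi(W_G)$, and so $W_F=W_G$.

\paragraph{(iii) implies (iv).}
Let $g$ be a finite combination of the $e_k$. By \eqref{eq:slice}, $m(F;g+T_n)=m(G;g+T_n)+c$ almost surely for all large $n$. Lemma~\ref{lem:approx} gives $m(F;g)=m(G;g)+c$. By Lemma~\ref{lem:dual}, this identity extends to all $g\in\Hs$ and yields $F^\Sigma=G^\Sigma+c$.

\paragraph{(iv) implies (iii).}
For $g\in\Hs$, Lemma~\ref{lem:dual} gives $G+c\ge G^\Sigma+c=F^\Sigma\ge m(F;g)-g$. Hence $m(G;g)+c\ge m(F;g)$. Exchanging $F$ and $G$ gives equality. Take $g=S_n$ and apply Lemma~\ref{lem:approx} to get $M_F=M_G+c$ almost surely.\qed

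\subsection{Proof of Proposition~\ref{prop:visible}}\label{app:visible}

The function $\sigma^2$ is real, continuous and negative definite, and it vanishes at $0$. By the L\'evy--Khintchine formula \citep[Section~18]{BF},
\[
\sigma^2(u)=\ip u{Qu}+\int(1-\cos\ip\omega u)\,\Delta(d\omega)
\]
for a positive semi-definite matrix $Q$ and a $\sigma$-finite measure $\Delta$. The growth assumption forces $Q=0$. Polarization then gives
\[
\Sigma(v,w)=\frac12\int\mathrm{Re}\big[(e^{i\ip\omega v}-1)(e^{-i\ip\omega w}-1)\big]\,\Delta(d\omega).
\]
Suppose that $\mu$ represents $u$, and integrate both arguments against $\mu-\delta_u$. Fubini's theorem applies, by the Cauchy--Schwarz inequality and $\int\sigma\,d\mu<\infty$. We obtain
\[
0=\Big\|\int\phi\,d\mu-\phi(u)\Big\|_{\Hs}^2=\frac12\int\Big|\int e^{i\ip\omega v}\mu(dv)-e^{i\ip\omega u}\Big|^2\Delta(d\omega).
\]
Thus $\int(1-\cos\ip\omega{v-u})\,\mu(dv)=0$ for $\Delta$-almost every $\omega$. Integrating in $\omega$ gives $\int\sigma^2(v-u)\,\mu(dv)=0$, and non-degeneracy gives $\mu=\delta_u$. The last claim follows from Theorem~\ref{thm:ident}, because admissible drifts vanish at the origin.\qed

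\section{Proofs of results in Section~\ref{sec:symmetry}}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

Write $M=M_F$, $M'=M_{\check F}$, $M_0=m((F+\check F)/2;\Sp)$ and $h=F-\check F$. Put $H=h(W)$ and $D=M-M'$. Then $H\le D$ by \eqref{eq:compare}, and
\[
(M+M')/2\le M_0\le\min\{0,\,M-H/2\}.
\]

A Gaussian measure $P$ on $C(\R^p)$ is log-concave \citep{Borell}: if $A,A',A_0$ are Borel sets with $(A+A')/2\subseteq A_0$, then $P(A_0)^2\ge P(A)P(A')$. Apply this to the closed sets of paths on which $M\ge x$, $M'\ge x$ and $M_0\ge x$. Since $M\ed M'$, we get $\P(M_0\ge x)\ge\P(M\ge x)$ for every real $x$. Therefore
\[
\E\big[(e^{\lambda M}-e^{\lambda M'})^2\big]=2\,\E\big[e^{2\lambda M}-e^{\lambda(M+M')}\big]\le2\,\E\,\Xi,\qquad\Xi=e^{2\lambda M_0}-e^{\lambda(M+M')}\ge0.
\]

Let $\psi(t)=\sgn(t)(1-e^{-\lambda|t|})$ and $q=e^{2\lambda M}\in(0,1]$. Then $\Xi\le\min\{1,qe^{-\lambda H}\}-qe^{-\lambda D}$. We claim that $\Xi\le\psi(D)-\psi(H)$ on $\{D\ge0\}$. If $H\ge0$, this follows from $q\le1$ and $H\le D$. If $H<0$, add the two inequalities
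\[
\min\{1,qe^{-\lambda H}\}-q\le1-e^{\lambda H},\qquad q-qe^{-\lambda D}\le1-e^{-\lambda D}.
\]
Reflecting $\Sp$ preserves $\Xi$ and changes the sign of $D$. Also, $\psi(D)\ge\psi(H)$ everywhere. Hence
\[
\E\,\Xi\le2\,\E[\Xi\mathbf 1\{D\ge0\}]\le2\,\E[\psi(D)-\psi(H)]=\E\psi(h(-W))-\E\psi(h(W))\le2\,d_{\mathrm{TV}}.
\]
This proves \eqref{eq:stable1}.

Now take $\lambda=1/x$. On $\{H>\varepsilon,\,M\ge-x\}$ we have $D>\varepsilon$, so
\[
e^{\lambda M}-e^{\lambda M'}\ge e^{-1}(1-e^{-\varepsilon/x})\ge e^{-1}(1+x/\varepsilon)^{-1}.
\]
By reflection, the event $\{D>0\}$ carries half of the expectation in \eqref{eq:stable1}. Markov's inequality gives
\[
\P(H>\varepsilon)\le\P(M<-x)+2e^2(1+x/\varepsilon)^2\,d_{\mathrm{TV}}.
\]
Since $h$ is odd, $\P(H<-\varepsilon)\le\P(H>\varepsilon)+d_{\mathrm{TV}}$. As $4e^2+1<31$, this proves \eqref{eq:stable2}.\qed

\subsection{Proof of Theorem~\ref{thm:poisson}}\label{app:poisson}

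If \ref{A1} holds, the compact set of minimizers has the same law as its negative. Choosing its lexicographically first or last point by a fair coin gives a symmetric $W$.

Now suppose that \ref{A1} fails. The function $\kappa$ is continuous and even. With $f=F-\kappa$, we therefore have $F+\Sp=f+N$ and $\check F+\Sp=\check f+N$. Fix $u_0$ with $f(u_0)<f(-u_0)\le\infty$. By Proposition~\ref{prop:even}, $\mathcal V(-s)=\mathcal V(s)$ for all $s$.

Under either condition, there is a basis $s_1,\dots,s_p$ of two-signed directions. When using \ref{P2}, take it among the directions named there. Put
\[
d_j=|\ip{s_j}{u_0}|,\qquad\Gamma=\{z:|\ip{s_j}z|=d_j,\ 1\le j\le p\}.
\]
The set $\Gamma$ is finite and symmetric, and it contains $\pm u_0$. By a \emph{pattern} we mean a finite list of points $(t,v,s)\in(0,\infty)\times\supp\Lambda$, repetitions allowed, whose hyperplanes avoid $\Gamma$. Its \emph{profile} is the function $g(z)=\sum v\mathbf 1\{t\le\ip sz\}$ on $\Gamma$, the sum running over the list. The next lemma reduces the problem to the finite set $\Gamma$.

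\begin{lemma}\label{lem:local}
Let $g$ be the profile of a pattern, and let $\varepsilon>0$. With positive probability, the following holds for both $f'\in\{f,\check f\}$: every minimizer $w$ of $f'+N$ lies within distance $\varepsilon$ of some $z\in\Gamma$ with
\begin{equation}\label{eq:local}
f'(w)+g(z)\le\min_\Gamma(f'+g)+\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\Gamma$. Decreasing $\varepsilon$, we may assume that the hyperplanes of the pattern avoid $\Gamma_\varepsilon$. Choose $\delta>0$ so small that $2\delta<d_j$ whenever $d_j>0$, and that
\[
\mathcal O=\big\{u:\big||\ip{s_j}u|-d_j\big|<2\delta,\ 1\le j\le p\big\}\subseteq\Gamma_\varepsilon.
\]
Choose $r$ with $\Gamma_\varepsilon\subseteq B_r$. With positive probability, $\eta$ has no point with $t\le r$, and both functions $f'+N$ tend to infinity. Fix such a configuration $\eta_0$, with process $N_0$. Then $N_0=0$ on $B_r$, and both functions $f'+N_0$ are bounded below by some $-C$.

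\emph{Adding points.}
Pick $v_j^-<0<v_j^+$ in $\mathcal V(s_j)$, and let $v_0$ be the smallest of the numbers $|v_j^\pm|$. Let $b$ be the sum of the absolute jump sizes in the pattern. Let $m^*$ be the larger of the two finite numbers $\min_\Gamma(f'+g)$. Choose a positive integer $K$ with $Kv_0-C-b>m^*+\varepsilon$. Add to $\eta_0$ the pattern and, for each $j$, a group consisting of
\begin{itemize}
\item $K$ copies of each of the two points $(d_j+\delta,v_j^+,\pm s_j)$, and
\item if $d_j>0$, $K$ copies of each of the two points $(d_j-\delta,v_j^-,\pm s_j)$.
\end{itemize}
Put $c_j=Kv_j^-\mathbf 1\{d_j>0\}$ and $c=\sum_jc_j$. Let $b'$ be the sum of the absolute jump sizes of all added points. Choose $L\ge r$ such that both functions $f'+N_0$ exceed $b'+c+m^*+\varepsilon$ outside $B_L$.

\emph{Perturbing them.}
Allow each added point to move slightly, subject to three restrictions. Each affine function $u\mapsto\ip su-t$ changes by less than $\delta$ on $B_L$. The affine functions of the pattern keep their signs on $\Gamma_\varepsilon$. The jump sizes change by at most $\varepsilon/2$ in total. Since all added points lie in the support of the intensity, the allowed tuples have positive measure under the product of the intensities.

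Let $N_1$ be the process generated by an allowed tuple. Ignore for a moment the change in jump sizes. At a point $u\in B_L$, at most $K$ negative jumps of group $j$ are active, because $d_j>2\delta$ when there are any. So group $j$ contributes at least $c_j$. It contributes exactly $c_j$ if $u\in\Gamma$. It contributes at least $c_j+Kv_0$ if $||\ip{s_j}u|-d_j|\ge2\delta$, since then either none of its jumps is active and $d_j>0$, or at least $K$ positive jumps are active. Restoring the jump sizes, we obtain
\begin{align*}
N_1(z)&\le c+g(z)+\varepsilon/2&&\text{for }z\in\Gamma,\\
N_1(u)&\ge c+g(z)-\varepsilon/2&&\text{for }z\in\Gamma,\ \|u-z\|\le\varepsilon,\\
N_1(u)&\ge c+Kv_0-b-\varepsilon/2&&\text{for }u\in B_L\setminus\mathcal O,\\
N_1(u)&\ge-b'-\varepsilon/2&&\text{for all }u.
\end{align*}
By the first line, the minimum of $f'+N_0+N_1$ is at most $c+\min_\Gamma(f'+g)+\varepsilon/2$. By the last two lines and the choice of $K$ and $L$, all its minimizers lie in $\mathcal O$. The second line then gives \eqref{eq:local}.

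\emph{Conclusion.}
Let $\mathcal A$ be the set of configurations with the property in the lemma, and write $\iota=dt\otimes\Lambda$. The multivariate Mecke equation \citep[Theorem~4.4]{LP} gives, for every $n\ge1$,
\[
\int\P\Big(\eta+\sum_{i\le n}\delta_{x_i}\in\mathcal A\Big)\,\iota^n(dx)=\E\sum\mathbf 1\{\eta\in\mathcal A\},
\]
where the sum on the right runs over $n$-tuples of distinct points of $\eta$. Suppose that $\P(\eta\in\mathcal A)=0$. Then for almost every $\eta_0$ and every $n$, only an $\iota^n$-null set of added tuples leads into $\mathcal A$. This contradicts the construction above.
\end{proof}

\paragraph{Necessity under \ref{P1}.}
The quadratic form $Q(u)=\|u_0\|^2\|u\|^2-\ip u{u_0}^2$ vanishes at $\pm u_0$ and is positive on the rest of $\Gamma$. By \ref{P1}, it is a finite sum $\sum_kq_k\ip{\omega_k}u^2$ with $q_k\in\R$ and two-signed directions $\omega_k$. For each $k$, fix a positive and a negative element of $\mathcal V(\omega_k)$. Let $\bar v$ bound the absolute values of all these elements.

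Given $\lambda>0$, build a pattern as follows. For each $k$, list the positive values of $|\ip{\omega_k}z|$, $z\in\Gamma$, as $x_1<\dots<x_l$, and put $x_0=0$. For $i=1,\dots,l$, place identical lists of jumps at $t=(x_{i-1}+x_i)/2$ in the two directions $\pm\omega_k$. Choose them so that the running total in direction $\omega_k$ is within $\bar v$ of $\lambda q_kx_i^2$. The profile $g$ is even, and $|g-\lambda Q|$ is bounded on $\Gamma$ uniformly in $\lambda$. For large $\lambda$, the point $u_0$ is therefore the unique minimizer of $f+g$ on $\Gamma$.

By lower semi-continuity, there is $\varepsilon>0$ such that
\[
f(w)+g(z)>f(u_0)+g(u_0)+\varepsilon\qquad\text{whenever }z\in\Gamma\setminus\{u_0\}\text{ and }\|w-z\|\le\varepsilon.
\]
On the event of Lemma~\ref{lem:local}, every minimizer $w$ of $f+N$ thus satisfies $\|w-u_0\|\le\varepsilon$ and $f(w)\le f(u_0)+\varepsilon$. Applying the display to $-w$ and $z=-u_0$ gives $f(-w)>f(w)$. So $h(w)<0$, where $h=F-\check F$. Since $g$ is even, the reflected argument shows that $h>0$ at every minimizer of $\check f+N$.

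Let $\mathcal E$ be the event that $h<0$ at all minimizers of $f+N$ and $h>0$ at all minimizers of $\check f+N$. We have shown that $\P(\mathcal E)>0$. Reflecting the process preserves $\mathcal E$ and changes the sign of $M_F-M_{\check F}$. By \eqref{eq:compare},
\[
\E\sgn h(W)\le-\P(\mathcal E)+\E\big[\sgn(M_F-M_{\check F})\mathbf 1_{\mathcal E^c}\big]=-\P(\mathcal E)<0.
\]
This is \eqref{eq:strict}, and it rules out symmetry of $W$.

\paragraph{Necessity under \ref{P2}.}
We first show that, for some $y\in\R^p$, the functions $f+\ip y\cdot$ and $\check f+\ip y\cdot$ have no common minimizer on $\Gamma$. Otherwise, Lemma~\ref{lem:const} shows that their minima over $\Gamma$ differ by a constant in $y$. That constant is zero, as one sees at $y=0$. Let $y_0=\sum_j\ip{s_j}{u_0}s_j$. The function $\ip{y_0}\cdot$ has its unique maximum over $\Gamma$ at $u_0$. Taking $y=-\lambda y_0$ and letting $\lambda\to\infty$ gives $f(u_0)=\check f(u_0)$, a contradiction.

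Fix such a $y$, and write $y=\sum_jy_js_j$. For each $j$ with $d_j>0$, place jumps at $t=d_j/2$. Let those in direction $s_j$ have total close to $y_jd_j$, and those in direction $-s_j$ have total close to $-y_jd_j$. By \ref{P2}, the profile $g$ can be made arbitrarily close to $\ip y\cdot$ on $\Gamma$. Since $\Gamma$ is finite, we can arrange that $f+g$ and $\check f+g$ have no common minimizer on $\Gamma$.

Suppose that $W$ is symmetric. By Lemma~\ref{lem:compare}, $f+N$ and $\check f+N$ almost surely have a common minimizer. For small $\varepsilon$, a point is within $\varepsilon$ of at most one element of $\Gamma$. Lemma~\ref{lem:local} then gives $w_\varepsilon$ and $z_\varepsilon\in\Gamma$, with $\|w_\varepsilon-z_\varepsilon\|\le\varepsilon$, that satisfy \eqref{eq:local} for both $f$ and $\check f$. Let $\varepsilon\to0$ along a sequence on which $z_\varepsilon=z$ is fixed. By lower semi-continuity, $z$ minimizes both $f+g$ and $\check f+g$ on $\Gamma$, a contradiction.\qed

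\section{Proofs of results in Section~\ref{sec:median}}

\subsection{Proof of Theorem~\ref{thm:median}}\label{app:median}

In case (d), the function $\sgn(F-\check F)$ is odd and constant on rays. By Lemma~\ref{lem:angular}, its value at $W$ has mean zero. So \eqref{eq:strict} fails, and \ref{A1} holds by Theorem~\ref{thm:poisson}.

In the remaining cases we may assume that $\dom F\ne\{0\}$, since otherwise the claims are trivial. Put $\beta=1$ in case (a) and $\beta=1/2$ in case (b). Lemma~\ref{lem:growth} and \eqref{eq:homog} show that $\rho>\beta$ and that $F>0$ away from the origin. By lower semi-continuity, $F(u)\ge c_0\|u\|^\rho$ for some $c_0>0$. For $c>0$, the substitution $u\mapsto ru$ with $cr^{\rho-\beta}=1$ gives
\begin{equation}\label{eq:scale}
\big(m(cF;\Sp),\,m(\check F;\Sp)\big)\ed r^\beta\big(m(F;\Sp),\,m(\check F/c;\Sp)\big).
\end{equation}

\paragraph{Step 1: $W$ has no atom at the origin.}
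In case (c) this is assumed. In case (b), \eqref{eq:scale} shows that $\P(m(cF;\Sp)=0)$ does not depend on $c$. Letting $c\downarrow0$ gives $\P(W=0)\le\P(\Sp\ge0\text{ on }\dom F)$. This is zero, because $\Sp$ is a non-degenerate Brownian motion along any ray in $\dom F$. The same fact shows that $\phi(\dom F)$ spans an infinite-dimensional space.

In case (a), let $\mathcal K$ be the closed convex cone of all $y$ with $\ip y\cdot\ge0$ on $\dom F$. Since $\rho>1$, the events $\{W=0\}$ and $\{Y\in\mathcal K\}$ agree almost surely. Suppose that they have positive probability. Then $\mathcal K$ has an interior point $a$, and $\ip au>0$ for all $u\in\dom F\setminus\{0\}$. Take linearly independent $u_1,u_2\in\dom F$. The set $\mathcal K\cap(-\mathcal K)$ lies in $u_1^\perp$, so it is not charged by $Y$. The set $\mathcal K\cup(-\mathcal K)$ misses the non-empty open set $\{y:\ip y{u_1}>0>\ip y{u_2}\}$. Hence $2\,\P(Y\in\mathcal K)<1$, and $\P(\ip aW>0)>1/2$. This contradicts median unbiasedness.

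In all three cases, then, $W\ne0$ almost surely and $\phi(\dom F)$ spans a space of dimension at least two. By uniqueness of the minimizer, $M_F<0$ almost surely. By Lemma~\ref{lem:angular}, $W/\|W\|$ is symmetric.

\paragraph{Step 2: a multiplicative version of Lemma~\ref{lem:compare}.}
For a continuous path $\zeta$ with $\zeta(0)=0$ and $-\infty<m(F;\zeta)<0$, define
\[
R(\zeta)=\sup_{u\ne0}\frac{(m(F;\zeta)-\zeta(u))_+}{\check F(u)},
\]
with the convention $x/\infty=0$. For $c>0$,
\begin{equation}\label{eq:level}
R(\zeta)>c\quad\Longleftrightarrow\quad m(c\check F;\zeta)<m(F;\zeta).
\end{equation}
Using evenness of $\Sp$, then \eqref{eq:scale}, and then \eqref{eq:level} again, we get
\[
\P(R(\Sp)>c)=\P\big(m(cF;\Sp)<m(\check F;\Sp)\big)=\P\big(m(F;\Sp)<m(\check F/c;\Sp)\big)\le\P(1/R(\Sp)\ge c).
\]
The function $\chi(x)=(x-1)/(x+1)$ is bounded and strictly increasing on $[0,\infty]$, and $\chi(1/x)=-\chi(x)$. The last display therefore gives $\E\chi(R(\Sp))\le0$.

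Let $\varpi(u)=F(u)/F(-u)$ for $u\ne0$, with $\infty/\infty=1$. The function $\chi\circ\varpi$ is odd and constant on rays, so $\E\chi(\varpi(W))=0$. Taking $u=W$ in the supremum shows that $R(\Sp)\ge\varpi(W)$. We conclude that
\begin{equation}\label{eq:ratio}
R(\Sp)=\varpi(W)\qquad\text{almost surely}.
\end{equation}

\paragraph{Step 3: $R$ is constant on slices.}
Take $n$ so large that $\mathbf e(\dom F)$ spans a space of dimension at least two. Fix a typical value $\zeta$ of $T_n$. By \ref{F2}, the functions $m_1(y)=m(F;\zeta_y)$ and $m_2(y)=m(\check F;\zeta_y)$ are finite on $\R^n$. By \ref{F1} and \eqref{eq:ratio}, there is a dense set of $y$ for which $m_1(y)<0$ and $F+\zeta_y$ has a minimizer $w_y$ with $R(\zeta_y)=\varpi(w_y)$. We check the hypotheses of Lemma~\ref{lem:const} for $y\mapsto R(\zeta_y)$ on the open set $U=\{m_1<0\}$.

\emph{The set $U$ is connected.}
Its complement $\{m_1\ge0\}$ is convex with empty interior, so it lies in an affine hyperplane $y_0+E$. If the complement is a proper subset of that hyperplane, then $U$ is connected. Otherwise, $F(u)+\zeta_{y_0}(u)+\ip z{\mathbf e(u)}\ge0$ for all $z\in E$ and all $u$. This forces $\mathbf e(\dom F)\subseteq E^\perp$, which is a line, contrary to the choice of $n$.

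\emph{The function is locally Lipschitz.}
We have $R(\zeta_y)=\Psi(m_1(y),y)$, where
\[
\Psi(x,y)=\sup_{u\ne0}\frac{(x-\zeta_y(u))_+}{\check F(u)},\qquad x<0,\ y\in\R^n.
\]
The function $\Psi$ is convex. It is also finite. Indeed, the numerator vanishes for $u$ near $0$. Elsewhere the numerator is at most $\check F(u)+|m_2(y)|$, and $\check F$ is bounded away from zero. Hence $\Psi$ is locally Lipschitz, and so is the composition.

\emph{Inequality \eqref{eq:const} holds.}
For $y$ in the dense set and $y'\in U$, taking $u=w_y$ in the supremum gives
\[
R(\zeta_{y'})\ge\frac{m_1(y')-\zeta_{y'}(w_y)}{\check F(w_y)}=R(\zeta_y)+\frac{m_1(y')-m_1(y)-\ip{\mathbf e(w_y)}{y'-y}}{\check F(w_y)}.
\]
So we can take $\ell_y=\mathbf e(w_y)$ and $C_y=1/\check F(w_y)$. On a compact subset of $U$, we have $\zeta_y(w_y)\le m_1(y)\le-\delta$ for some $\delta>0$. Since $\zeta_y(u)$ is jointly continuous and vanishes at $u=0$, the points $w_y$ stay away from the origin. Thus $C_y$ is bounded there.

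Lemma~\ref{lem:const} now shows that $R(\zeta_y)$ is constant on $U$.

\paragraph{Step 4: conclusion.}
Since $M_F<0$ almost surely, Step 3 shows that $R(\Sp)$ is almost surely a function of $T_n$ for every large $n$. By \ref{F3}, it is almost surely constant. By \eqref{eq:ratio} and $\E\chi(\varpi(W))=0$, the constant is $1$. Hence $F(W)=\check F(W)$ almost surely, and \eqref{eq:level} with $c=1$ gives
\[
M_{\check F}\ge M_F=\check F(W)+\Sp(W).
\]
So $W$ is the minimizer of $\check F+\Sp$, which has the law of $-W$. Thus $W$ is symmetric. In case (b), \ref{A1} follows from Corollary~\ref{cor:II}.\qed

\end{document}
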